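# The Local Total Variation Filter as a Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local total variation (TV) filter of Louchet and Moisan solves the Rudin–Osher–Fatemi problem in a window around each pixel and keeps the central value. A first-order expansion suggests that its iterates approximate the TV flow when the regularization parameter is small. We show that this is false, and we identify the actual limit in two settings. For the $\ell^1$-scheme, unweighted square windows and periodic images in any dimension, all iterates stay close to a Huber flow. The $L^2$ error is bounded by the oscillation of the initial image at the scale of the window, uniformly in the parameter and in the number of iterations. For almost everywhere continuous images, as the parameter and then the window size tend to zero, the limit is the anisotropic TV flow at exactly one third of its speed, whatever the number of pixels in the window. For signals, wide Gaussian weights give one half, and geometric weights recover the full speed as their truncation is removed. For the isotropic filter with a disc window in the continuous plane, we compute the same limit for all radially nonincreasing Lipschitz images. Slopes move as in the TV flow, but a central plateau sinks half as fast, so this limit is not a time change of the TV flow.

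**Key words.** total variation, local filter, total variation flow, Huber function, monotone scheme

**AMS subject classifications.** 68U10, 65M12, 35K67

## 1. Introduction.

Iterating a filter of vanishing strength is a classical way to obtain a partial differential equation (PDE). Averages lead to the heat equation, medians to curvature motion [1, 13], and neighborhood filters to equations of Perona–Malik type [7]. For a monotone local filter, the equation is usually found by expanding one step on a smooth image [3]. The Rudin–Osher–Fatemi (ROF) filter [19], which maps $v$ to the minimizer of

$$\|u-v\|^2+\lambda\, TV(u),$$

is not local, but its iteration is also well understood. It is the implicit Euler scheme of the total variation (TV) flow [4]

$$\partial_t u=\operatorname{div}\frac{\nabla u}{|\nabla u|}. \tag{1}$$

Louchet and Moisan [16] made this filter local by solving the ROF problem in a window around each pixel and retaining the central value. They proved that, where TV is differentiable, the local and global filters agree to first order as $\lambda\to0$ [16, Theorem 2]. From the continuous analogue of this expansion, they inferred that the iterated local filter has (1) as its limiting PDE. They also showed that the filter becomes linear for small windows, which gives the heat equation [16, Theorem 3].

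The first inference is formal. The TV flow creates flat zones, and a flat zone moves at a speed that depends on its whole shape [12]. The expansion says nothing about such zones, and a window cannot see them once they are large. It is therefore natural to ask which evolution the iterated local filter really computes. As we shall see, large flat zones do move, but at the wrong speed, and the error persists as $\lambda\to0$.

We are not aware of an earlier convergence result for these iterates. Recent pointwise analyses of TV-denoising [11, 21] concern a single minimization. The closest work is that of Steidl et al. [20], who approximate the one-dimensional TV flow by averaging exact two-pixel solutions. Their scheme preserves the mean gray level, whereas keeping only the central value does not. Limits that depend on the discretization are also known for fully discrete curvature flows [5, 10], where they are caused by pinning on the lattice. The effect studied here occurs in the continuum as well.

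In section 2, we describe the two elementary regimes of the filter for the $\ell^1$-scheme and square windows. In section 3, we deduce that its iterates are trapped, for all times, between iterates of an explicit mean-preserving filter. Section 4 turns this into an error estimate for periodic images, uniform in time and in $\lambda$, with respect to a Huber flow. The two extreme cases of this flow are the heat equation and a slowed anisotropic TV flow. The speed factor is $1/3$ for unweighted windows, and we compute it for weighted signals. In section 5, we consider the isotropic filter in the continuous plane and determine its limit on radially nonincreasing images.

## 2. How does a window see a large flat zone?

### 2.1. Definitions.

In sections 2–4, an image is a bounded Borel function on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\|\cdot\|$ is the norm of $L^2(\mathbb T^d)$. We fix a pixel size $\varepsilon>0$ and an integer $R\ge1$, and write

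$$I=\{-R,\dots,R\},\qquad h=R\varepsilon .$$

The weights $(\omega_i)_{i\in I}$ are positive, even, nonincreasing in $|i|$, and normalized by $\omega_0=1$. For $z\in I^d$, we set $\omega(z)=\prod_a\omega_{z_a}$. The canonical basis is $(e_a)_{1\le a\le d}$.

**Definition 1 (local TV-filter).** *For a patch $g:I^d\to\mathbb R$ and $\lambda>0$, let $Pg$ be the minimizer of*

$$\sum_{z\in I^d}\omega(z)\,(u(z)-g(z))^2+\lambda\sum_{a=1}^d\ \sum_{z\in I^d,\ z_a<R}\frac{\omega(z)}{\omega_{z_a}}\,|u(z+e_a)-u(z)| .$$

*The local TV-filter is $Tv(x)=P[v(x+\varepsilon\,\cdot)](0)$.*

Suppose that $1/\varepsilon$ is an integer and that $v$ is constant on pixels. For $\omega\equiv1$, $T$ is then the filter of [16, section 3.1] with the $\ell^1$-scheme. For $d=1$, it is the weighted filter of [16, Definition 2]. For nonconstant weights and $d\ge2$, it is a variant of the latter, since we also weight the TV term in the transverse directions. The periodic setting includes the usual symmetric extension of an image across its borders.

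With $m_0=\sum_i\omega_i$, $m_1=\sum_i\omega_i|i|$ and $m_2=\sum_i\omega_ii^2$, we define

$$p=\frac{\lambda}{m_1},\qquad \kappa=\frac p\varepsilon,\qquad \tau=\frac{\lambda\varepsilon}2,\qquad \gamma=\frac{m_2}{m_0m_1}. \tag{2}$$

Here $p$ is a critical difference between adjacent pixels, and $\kappa$ is the corresponding slope. The number $\tau$ is the time step of the global ROF filter, and $\gamma$ will be the relative speed of the local one.

### 2.2. Gentle and steep patches.

Let $A\subset\{1,\dots,d\}$. We call $G:I^A\to\mathbb R$ *gentle* if its values at adjacent points differ by at most $p$, and we denote its weighted mean by $\bar G$. If $A$ is empty, $G$ is a constant. We call $g:I\to\mathbb R$ *steep* if its increments $g(i+1)-g(i)$ are all at least $p$, or all at most $-p$.

**Proposition 1.** *The functional $F(g)=Pg(0)$ has the following properties.*

(i) *It is odd and order-preserving, and $F(g+c)=F(g)+c$ for every constant $c$.*

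(ii) *If $g(z)=G(z_A)+\sum_{a\notin A}g_a(z_a)$, where $G$ is gentle and each $g_a$ is steep, then*

$$F(g)=\bar G+\sum_{a\notin A}g_a(0).$$

*Proof.* We have $u=Pg$ if and only if

$$u(z)-g(z)=\frac\lambda2\sum_a\frac{\zeta_a(z)-\zeta_a(z-e_a)}{\omega_{z_a}}\qquad(z\in I^d), \tag{3}$$

where $\zeta_a(z)\in[-1,1]$ is a subgradient of $|\cdot|$ at $u(z+e_a)-u(z)$, and $\zeta_a=0$ on edges that leave $I^d$.

For (i), only the order property needs a proof, and it is classical [9]. Let $g\le g'$, $u=Pg$ and $u'=Pg'$. Subtract the two equations (3), multiply by $\omega(z)$, and sum over $D=\{u>u'\}$. Edges inside $D$ cancel. Edges on its boundary give nonpositive terms, because subgradients are monotone. Hence $\sum_D\omega(u-u')\le0$, and $D$ is empty.

For (ii), note that solutions of (3) depending on disjoint groups of variables can be added. It is thus enough to treat a gentle patch and a steep signal.

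Let $f:I\to\mathbb R$ be gentle with weighted mean zero. For every $k$,

$$\Big|\sum_{i>k}\omega_if(i)\Big|=\frac1{m_0}\Big|\sum_{i>k\ge l}\omega_i\omega_l\,(f(i)-f(l))\Big|\le\frac p{m_0}\sum_{i>k\ge l}\omega_i\omega_l\,(i-l)=p\sum_{i>k}\omega_i\,i\le\frac\lambda2 . \tag{4}$$

Now let $g$ be a gentle patch, and let $M_a$ be the weighted average in the variable $z_a$. We have $g-\bar g=\sum_af_a$ with $f_a=M_1\cdots M_{a-1}(g-M_ag)$. On each line of direction $e_a$, the function $f_a$ is gentle and has weighted mean zero. On such a line, define $\frac\lambda2\zeta_a(z)=\sum_{i>z_a}\omega_if_a(i)$. By (4), $|\zeta_a|\le1$, and (3) holds with $u\equiv\bar g$.

Finally, let $g$ be a steep increasing signal. Both $\sum_i\omega_i(g(i)-g(0))_+$ and $\sum_i\omega_i(g(0)-g(i))_+$ are at least $pm_1/2=\lambda/2$. Hence there are levels $b_-\le g(0)\le b_+$ with

$$\sum_i\omega_i(g(i)-b_+)_+=\sum_i\omega_i(b_--g(i))_+=\frac\lambda2 .$$

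Let $u$ be $g$ truncated to $[b_-,b_+]$, and set $\frac\lambda2\zeta(k)=\sum_{i\le k}\omega_i(u(i)-g(i))$. Then $0\le\zeta\le1$, $\zeta(R)=0$, and $\zeta(k)=1$ whenever $u(k+1)>u(k)$. So (3) holds, and $u(0)=g(0)$. The decreasing case follows by oddness. ∎

### 2.3. An explicit example.

Take $d=1$, $R=1$ and $\omega\equiv1$, so that $p=\lambda/2$. Consider a plateau of $\ell\ge2$ pixels whose outer neighbors are much lower. The global filter lowers it by $\lambda/\ell$. Give the plateau the slightly curved profile

$$\phi(i)=\tfrac32\,c\,i\,(\ell+1-i)\quad(1\le i\le\ell),\qquad c=\frac{\lambda}{3\ell-2}.$$

Its increments are smaller than $p$. At an interior pixel, the local filter therefore takes the mean of three values, which is $\phi(i)-c$. At the first pixel, (3) gives $\frac12(\phi(1)+\phi(2))-\frac\lambda4=\phi(1)-c$, and the last pixel is symmetric.

The profile thus sinks rigidly by $\lambda/(3\ell-2)$ per step, as long as its neighbors remain much lower. Its curvature vanishes with $\lambda$, but its speed stays close to one third of the global speed when $\ell$ is large. We now show that this example reflects the general behavior.

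## 3. Comparison with a conservative filter.

Let $c_r(s)=\max(-r,\min(r,s))$. We introduce the neighborhood filters

$$N_aU(x)=U(x)+\frac1{m_0}\sum_{i\in I}\omega_i\,c_{|i|p}\big(U(x+i\varepsilon e_a)-U(x)\big),\qquad N=N_d\cdots N_1 . \tag{5}$$

They preserve the mean of the image, because the terms of indices $i$ and $-i$ cancel after integration.

**Lemma 1.** *One has $NU(x)=F'(U(x+\varepsilon\,\cdot))$, where $F':\mathbb R^{I^d}\to\mathbb R$ has properties* (i) *and* (ii) *of Proposition* 1.

*Proof.* The functional $F'$ is obtained by applying

$$g\mapsto g(0)+\frac1{m_0}\sum_i\omega_i\,c_{|i|p}(g(i)-g(0))$$

successively in the variables $z_1,\dots,z_d$. This map is odd and commutes with constants. It preserves order since $\sum_{i\ne0}\omega_i<m_0$. On a gentle signal no truncation is active, and the map returns the weighted mean. On a steep signal all truncations are saturated and cancel in pairs, so it returns $g(0)$. Averaging in one variable preserves gentleness in the others, which proves (ii). ∎

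The filters $T$ and $N$ differ on most patches, so one might expect their iterates to drift apart. The next result shows that they do not. Set

$$v^+(x)=\sup_{|y|_\infty<4h}v(x+y),\qquad v^-(x)=\inf_{|y|_\infty<4h}v(x+y),\qquad \operatorname{osc}_{4h}v=v^+-v^- .$$

**Theorem 1 (comparison for all times).** *For every image $v$, every $\lambda>0$ and every $n\ge0$,*

$$N^nv^-\le T^nv\le N^nv^+ .$$

The proof doubles the variables, with a penalty whose slope is exactly critical on a long interval. Adapting the penalty to the singular slopes is an idea from the theory of viscosity solutions; see, for example, [18]. Here it gives an inequality with no error term.

*Proof.* Choose $L\ge\sup v-\inf v$, and define

$$\psi(j)=p|j|+L\,(|j|-4R+1)_+,\qquad \Psi(k)=\sum_a\psi(k_a).$$

We say that $u\prec U$ if

$$u(x)\le U(x-\varepsilon k)+\Psi(k)\qquad\text{for all }x\in\mathbb T^d,\ k\in\mathbb Z^d .$$

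We have $v\prec v^+$. This follows from the definition of $v^+$ if $|k|_\infty<4R$, and from $\Psi(k)\ge L$ otherwise. Moreover, $u\prec U$ implies $u\le U$. For the upper bound, it is therefore enough to prove that $u\prec U$ implies $Tu\prec NU$.

Fix $x$ and $k$, and consider the patches $f(z)=u(x+\varepsilon z)$ and $g(z)=U(x-\varepsilon k+\varepsilon z)$. They satisfy

$$f(z)\le g(z')+\Psi(k+z-z')\qquad(z,z'\in I^d). \tag{6}$$

Let $A=\{a:|k_a|<2R\}$. Since $\psi$ is $p$-Lipschitz on $[-4R+1,4R-1]$,

$$\psi(k_a+z_a-z_a')\le\psi(k_a)+p|z_a-z'_a|\qquad(a\in A).$$

For $a\notin A$, set $\alpha_a(i)=\frac12\psi(k_a+2i)$ and $\beta_a(i)=\frac12\psi(k_a-2i)$. These functions are steep on $I$, because $|k_a|\ge2R$. By convexity,

$$\psi(k_a+z_a-z'_a)\le\alpha_a(z_a)+\beta_a(z'_a)\qquad(a\notin A).$$

The function

$$G(z'_A)=\max_{z\in I^d}\Big(f(z)-\sum_{a\notin A}\alpha_a(z_a)-p\sum_{a\in A}|z_a-z'_a|\Big)$$

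is gentle, being a maximum of gentle functions. Its definition and (6) give

$$f(z)\le G(z_A)+\sum_{a\notin A}\alpha_a(z_a),\qquad g(z)\ge G(z_A)-\sum_{a\notin A}\beta_a(z_a)-\sum_{a\in A}\psi(k_a).$$

Apply Proposition 1 to the first inequality and Lemma 1 to the second. The terms $\bar G$ cancel, and we obtain

$$F(f)-F'(g)\le\sum_{a\notin A}\big(\alpha_a(0)+\beta_a(0)\big)+\sum_{a\in A}\psi(k_a)=\Psi(k).$$

This says that $Tu\prec NU$. The lower bound follows by changing $v$ into $-v$. ∎

In particular, although $T$ does not preserve the mean, the total drift of the mean never exceeds $\int\operatorname{osc}_{4h}v$.

## 4. Limiting flows.

### 4.1. Main result.

For $\kappa\ge0$, let $H_\kappa(r)=\max_{|\zeta|\le1}(\zeta r-\kappa\zeta^2/2)$ be the Huber function. On $L^2(\mathbb T^d)$, define

$$\Phi_{\kappa,a}(u)=\sup\Big\{\int\Big(-u\,\partial_a\zeta-\frac\kappa2\zeta^2\Big):\ \zeta\in C^\infty(\mathbb T^d),\ |\zeta|\le1\Big\},\qquad \Phi_\kappa=\sum_a\Phi_{\kappa,a}.$$

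These functionals are convex, lower semicontinuous and translation invariant. In particular, averaging translates of $u$ does not increase them. If $\partial_au\in L^1$, then $\Phi_{\kappa,a}(u)=\int H_\kappa(\partial_au)$.

Let $S^\kappa_t$ be the gradient flow of $\Phi_\kappa$. For $\kappa>0$, it solves

$$\partial_tu=\sum_a\partial_a\,c_1\Big(\frac{\partial_au}{\kappa}\Big), \tag{7}$$

and $S^0_t$ is the anisotropic TV flow. We use the following standard facts [6]. The maps $S_t^\kappa$ form a strongly continuous contraction semigroup on $L^2$. For $u(t)=S_t^\kappa v$, the energy $\Phi_\kappa(u(t))$ is finite and nonincreasing for $t>0$, and

$$\frac12\frac d{dt}\|u(t)-W\|^2\le\Phi_\kappa(W)-\Phi_\kappa(u(t))\qquad(W\in L^2,\ \text{a.e. }t>0). \tag{8}$$

On pixel images, the global ROF filter with the $\ell^1$-scheme is one implicit Euler step of length $\tau$ for $S^0$, because averaging over pixels does not increase $\Phi_0$ (see [15]). Its $n$th iterate therefore tends to $S^0_tv$ when $\lambda\to0$ and $n\tau\to t$.

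**Theorem 2.** *Let $T$ be the filter of Definition* 1, *and let $\kappa,\tau,\gamma$ be given by* (2). *For every image $v$, every $\lambda>0$ and every $n\ge0$,*

$$\big\|T^nv-S^\kappa_{\gamma n\tau}v\big\|\le C_d\,\|\operatorname{osc}_{4h}v\|,\qquad C_d=2+\sqrt{1+3d/2}.$$

The right-hand side is $O(h)$ for a Lipschitz image. It tends to $0$ with $h$ whenever $v$ is continuous almost everywhere.

To prove the theorem, we view $N$ as a split gradient descent for a nonlocal energy, of the kind used in [2] to approximate the TV flow. We then compare it with $S^\kappa$, combining Kuznetsov's averaging over translations [14] with variational inequalities as in [17]. Set

$$s=\gamma\tau=\frac{m_2\kappa\varepsilon^2}{2m_0},\qquad \mu_i=\frac{\omega_ii^2}{m_2},\qquad D_{i,a}U=\frac{U(\cdot+i\varepsilon e_a)-U}{i\varepsilon},$$

$$J_a(U)=\sum_{i\ne0}\mu_i\int H_\kappa(D_{i,a}U),\qquad J=\sum_aJ_a .$$

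Note that $\sum_i\mu_i=1$.

**Lemma 2.** *The filter $N$ is a contraction in $L^2$. For all $U,W\in L^2$,*

$$\|NU-W\|^2-\|U-W\|^2\le2s\,\big(J(W)-J(NU)\big)+4s\,\big(J(U)-J(NU)\big). \tag{9}$$

*Proof.* Since $H_\kappa'(r)=c_1(r/\kappa)$, differentiating $J_a$ and comparing with (5) gives $N_a=\mathrm{Id}-s\nabla J_a$.

For two functions $U,U'$ and $\xi=U-U'$, we can write

$$(N_aU-N_aU')(x)=\xi(x)+\sum_{i\neq0}\pi_i(x)\big(\xi(x+i\varepsilon e_a)-\xi(x)\big),$$

where $0\le\pi_i\le\omega_i/m_0$ and $\pi_{-i}(x+i\varepsilon e_a)=\pi_i(x)$. The right-hand side is a convex combination of values of $\xi$. By Jensen's inequality and the symmetry of $\pi$,

$$\int\chi(N_aU-N_aU')\le\int\chi(U-U')$$

for every convex $\chi\ge0$ of at most quadratic growth. This proves the contraction property. Taking for $U'$ a translate of $U$, we also obtain

$$J_b(N_aU)\le J_b(U)\qquad\text{for all }a,b. \tag{10}$$

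Next, every $\xi\in L^2$ satisfies

$$\frac s{2\kappa}\sum_{i\ne0}\mu_i\|D_{i,a}\xi\|^2=\frac1{4m_0}\sum_i\omega_i\|\xi(\cdot+i\varepsilon e_a)-\xi\|^2\le\frac34\|\xi\|^2 . \tag{11}$$

To see the inequality, write the middle term as $\frac12\langle\xi,\xi-M_a\xi\rangle$, where $M_a\xi=m_0^{-1}\sum_i\omega_i\,\xi(\cdot+i\varepsilon e_a)$. Since the weights are nonincreasing, $M_a$ is a convex combination of uniform averages over $2l+1$ points. The Fourier multiplier of such an average has the form

$$\frac{\sin((2l+1)\vartheta)}{(2l+1)\sin\vartheta},\qquad 0\le\vartheta\le\frac\pi2 .$$

It can be negative only if $\vartheta>\pi/(2l+1)$, and then the denominator exceeds $2$. Hence $M_a\ge-\frac12\mathrm{Id}$, which gives (11).

Now take $\xi=N_aU-U=-s\nabla J_a(U)$. From $H_\kappa''\le1/\kappa$ and (11), we get

$$s\big(J_a(N_aU)-J_a(U)\big)\le-\|\xi\|^2+\tfrac34\|\xi\|^2 .$$

Together with the convexity of $J_a$, this yields

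$$\|N_aU-W\|^2-\|U-W\|^2\le2s\big(J_a(W)-J_a(U)\big)+4s\big(J_a(U)-J_a(N_aU)\big).$$

Apply this inequality to the $d$ successive steps that make up $N$, and add. By (10), all intermediate values of $J_a$ lie between $J_a(NU)$ and $J_a(U)$, and (9) follows. ∎

*Proof of Theorem* 2. Let $\eta=\|\operatorname{osc}_{4h}v\|$. Both $T^nv$ and $N^nv$ lie between $N^nv^-$ and $N^nv^+$, by Theorem 1 and monotonicity. Since $N$ is a contraction,

$$\|T^nv-N^nv\|\le\eta . \tag{12}$$

Let $K_{i,a}U$ be the average of the translates $U(\cdot+\theta i\varepsilon e_a)$, $0\le\theta\le1$, so that $\partial_aK_{i,a}U=D_{i,a}U$. Put $K_a=\sum_i\mu_iK_{i,a}$ and $K=K_1\cdots K_d$. The operator $K$ is the convolution with an even probability measure $\nu$ supported in $[-h,h]^d$. Convexity gives

$$\Phi_{\kappa,a}(K_aU)\le\sum_i\mu_i\,\Phi_{\kappa,a}(K_{i,a}U)=J_a(U)\le\Phi_{\kappa,a}(U).$$

Since further averaging does not increase $\Phi_{\kappa,a}$, we deduce

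$$\Phi_\kappa(KU)\le J(U),\qquad J(KU)\le\Phi_\kappa(U). \tag{13}$$

Write $U_n=N^nv$ and $u_n=S^\kappa_{ns}v$, and consider

$$Q(U,u)=\int\|U-u(\cdot+y)\|^2\,d\nu(y)=\|U\|^2+\|u\|^2-2\langle U,Ku\rangle .$$

Use (9) with $W=Ku_{n+1}$, and (8) with $W=KU_n$. In view of (13), we obtain

$$Q(U_{n+1},u_{n+1})-Q(U_n,u_{n+1})\le2s\big(\Phi_\kappa(u_{n+1})-J(U_{n+1})\big)+4s\big(J(U_n)-J(U_{n+1})\big),$$

$$Q(U_n,u_{n+1})-Q(U_n,u_n)\le2s\big(J(U_n)-\Phi_\kappa(u_{n+1})\big).$$

The sum of the right-hand sides is $6s(J(U_n)-J(U_{n+1}))$. Therefore

$$Q(U_n,u_n)\le Q(v,v)+6sJ(v).$$

For $|y|_\infty\le h$, we have $\|v(\cdot+y)-v\|\le\eta$, so $Q(v,v)\le\eta^2$. The bound $H_\kappa(r)\le r^2/(2\kappa)$ and the equality in (11) give $sJ(v)\le d\eta^2/4$. Finally, $S_t^\kappa$ is a contraction commuting with translations, so $\|u_n(\cdot+y)-u_n\|\le\eta$ on the support of $\nu$. Thus

$$\|U_n-u_n\|\le Q(U_n,u_n)^{1/2}+\eta\le\big(1+\sqrt{1+3d/2}\big)\eta ,$$

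and (12) completes the proof. ∎

### 4.2. Asymptotics.

**Corollary 1.** *Let $v$ be an image and $t\ge0$.*

(i) *For fixed $\varepsilon$, $R$ and $\omega$, and $n=\lfloor t/\tau\rfloor$,*

$$\limsup_{\lambda\to0}\|T^nv-S^0_{\gamma t}v\|\le C_d\|\operatorname{osc}_{4h}v\| .$$

*Assume now that $v$ is continuous almost everywhere, and consider any sequence of parameters with $h\to0$.*

(ii) *If $\kappa\to\kappa_0\in[0,\infty)$ and $\gamma n\tau\to t$, then $T^nv\to S_t^{\kappa_0}v$ in $L^2$.*

(iii) *If $\kappa\to\infty$ and $nm_2\varepsilon^2/(2m_0)\to t$, then $T^nv\to e^{t\Delta}v$ in $L^2$.*

*Proof.* For $\kappa\le\kappa'$, we have $\Phi_{\kappa'}\le\Phi_\kappa\le\Phi_{\kappa'}+d(\kappa'-\kappa)/2$. Adding the two corresponding inequalities (8) gives

$$\|S^\kappa_tv-S^{\kappa'}_tv\|^2\le d\,(\kappa'-\kappa)\,t .$$

With Theorem 2, this proves (i) and (ii).

If $v$ is smooth and $|\partial_av|\le\kappa$ for all $a$, the heat equation preserves these bounds, so $S^\kappa_{\kappa t}v=e^{t\Delta}v$. By density and contraction, $S^\kappa_{\kappa t}v\to e^{t\Delta}v$ locally uniformly in $t$, for every $v\in L^2$. Since $\gamma\tau/\kappa=m_2\varepsilon^2/(2m_0)$, (iii) follows. ∎

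Equation (7) thus connects the two PDEs of [16], with the TV flow running at speed $\gamma$. The limits (ii) and (iii) are unchanged if $v$ is first sampled on the pixels, since the sampling error and the oscillation of the sampled image are bounded by the oscillation of $v$ at scale $5h$.

### 4.3. Influence of the weights.

**Proposition 2.** *One has $\gamma\ge1/3$, with equality if and only if $\omega\equiv1$. If the weights are log-concave, then $\gamma<1$. Moreover:*

- *for $\omega_i=e^{-i^2/(2b^2)}$, $\gamma\to1/2$ when $b\to\infty$ and $R/b\to\infty$;*
- *for $\omega_i=q^{|i|}$ with fixed $0<q<1$, $\gamma\to1$ when $R\to\infty$.*

*Proof.* Write $\omega_i=\mathbb P(l\ge|i|)$ for a random integer $l\in\{0,\dots,R\}$. Then

$$m_0=\mathbb E[2l+1],\qquad m_1=\mathbb E[l(l+1)],\qquad m_2=\tfrac13\,\mathbb E[(2l+1)\,l(l+1)].$$

Two strictly increasing functions of $l$ have positive covariance unless $l$ is constant. This proves the first claim.

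Extend the weights by zero. Log-concavity and $\omega_0=1$ give $\omega_{i+j}\le\omega_i\omega_j$ for $i,j\ge0$, with strict inequality for $i=j=R$. Hence

$$\frac{m_0m_1}2=\sum_{i\ge1}\sum_{j\in\mathbb Z}i\,\omega_i\omega_{|j|}>\sum_{i\ge1}\sum_{j\in\mathbb Z}i\,\omega_{i+|j|}=\sum_{k\ge1}k^2\omega_k=\frac{m_2}2 .$$

For untruncated geometric weights this computation is an equality, which gives the last limit. In the Gaussian case, $m_0\sim b\sqrt{2\pi}$, $m_1\sim2b^2$ and $m_2\sim b^3\sqrt{2\pi}$. ∎

*Remark* 1 (*stripes*). Let $\omega\equiv1$ and $v(x)=\mathbb 1_{[0,1/2)}(x_1)$. Then $S^0_tv=4t+(1-8t)v$ for $t\le1/8$. At time $1/8$, the TV flow has erased the stripes. By Corollary 1(i), the local iterates are then asymptotically within $O(\sqrt h)$ of an image that retains two thirds of the contrast.

This example also applies to the isotropic $\ell^2$-scheme of [16]. For a patch depending only on $z_1$, the field $(\zeta_1,0,\dots,0)$ in (3) certifies optimality for both schemes.

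## 5. The isotropic filter.

One might now expect the isotropic filter to follow a slowed isotropic TV flow. We show that it does not, using the continuous filter of [16, section 4.4.2] with a uniformly weighted disc.

### 5.1. Radial images.

In this section, images are Lipschitz functions on $\mathbb R^2$. Let $u_x$ minimize

$$E(u)=\int_{\mathcal W}(u-v)^2+\lambda\int_{\mathcal W}|Du|,\qquad \mathcal W=B(x,h).$$

We use the following result of Caselles, Chambolle and Novaga [8]: on a bounded convex planar domain, the ROF minimizer inherits the modulus of continuity of the datum. Hence $\mathsf Tv(x)=u_x(x)$ is well defined.

By the comparison principle for the ROF problem, $\mathsf T$ preserves order. It is odd and commutes with translations and with the addition of constants, so it does not increase Lipschitz constants. The time step and the critical slope are now

$$\tau=\frac\lambda2,\qquad \kappa=\frac{3\tau}{h^2}.$$

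**Theorem 3.** *Let $v(x)=f(|x|)$, where $f:[0,\infty)\to\mathbb R$ is Lipschitz and nonincreasing. Fix $h>0$ and $t>0$, let $n=\lfloor t/\tau\rfloor$, and set*

$$w(t,r)=\sup_{\rho\ge r,\ \rho>0}\Big(f(\rho)-\frac t\rho\Big).$$

*For every $x\in\mathbb R^2$,*

$$\sup_{\rho\ge\max(|x|,8h)}\Big(f(\rho)-\Big(1+8\sqrt{h/\rho}\Big)\frac t\rho\Big)\le\liminf_{\lambda\to0}\mathsf T^nv(x)\le\limsup_{\lambda\to0}\mathsf T^nv(x)\le w(t,|x|).$$

*In particular, the lower and upper limits both tend to $w(t,|x|)$ as $h\to0$.*

Thus $w(t,\cdot)$ is the smallest nonincreasing function above $f(r)-t/r$. Where it equals $f(r)-t/r$ and decreases strictly, it solves (1). However, a central plateau of radius $\rho$ sinks at speed $1/\rho$, whereas the TV flow lowers it at speed $2/\rho$ [4].

For the cone $v(x)=-|x|$, both evolutions have the form

$$-\max(|x|,\rho)-\frac t{\max(|x|,\rho)} .$$

The limit $w$ has $\rho=\sqrt t$. The TV flow has $\rho=\sqrt{3t}$, as one checks with the vector field $-x/\max(|x|,\rho)$. The two functions agree far from the origin and differ at the origin, so no change of time makes them equal.

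### 5.2. Slow decay of plateaus.

The lower bound in Theorem 3 comes from an estimate that requires no symmetry.

**Proposition 3.** *If a Lipschitz image $v$ satisfies $v\ge m$ on a closed disc of radius $\rho\ge8h$, then on this disc, for all $\lambda>0$ and $n\ge0$,*

$$\mathsf T^nv\ge m-\Big(1+8\sqrt{h/\rho}\Big)\frac{n\tau}\rho-\kappa\rho .$$

We first record a standard calibration argument.

**Lemma 3.** *Let $u$ minimize $E$ for a Lipschitz datum $v$. Let $D$ be $\mathcal W$ or its intersection with a disc, with outer normal $\nu_D$. Suppose that a Lipschitz field $z$ on $\overline D$ satisfies $|z|\le1$ and*

$$z=\nu_D\ \text{ on }\partial D\cap\mathcal W,\qquad z\cdot\nu_D\ge0\ \text{ on }\partial D\cap\partial\mathcal W,\qquad \tau\operatorname{div}z\le v-m\ \text{ in }D .$$

*Then $u\ge m$ on $\overline D\cap\mathcal W$.*

*Proof.* Let $\chi=(m-u)_+\mathbb 1_D$. Replacing $u$ by $u+\chi$ changes the total variation by

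$$-\int_D|\nabla\chi|+\int_{\partial D\cap\mathcal W}(m-u)_+\le\int_D\chi\operatorname{div}z\le\frac1\tau\int_D\chi\,(v-m).$$

It changes the fidelity term by $2\int\chi(m-v)-\int\chi^2$. Hence $E(u+\chi)-E(u)\le-\int\chi^2$, and $\chi=0$. We conclude by the continuity of $u$. ∎

*Proof of Proposition* 3. Assume that the disc is centered at $0$, and let $L$ be the Lipschitz constant of $v$. Choose $s\ge4h$ such that $\rho=(1+2\delta)s$, where $\delta=\sqrt{h/s}\le1/2$. Define

$$q(r)=\begin{cases}(1-\delta^2)\,r/s,&0\le r\le s,\\ 1-\delta^2+\delta\,(r-s)/s,&s\le r\le(1+\delta)s,\\ 1,&(1+\delta)s\le r\le\rho,\\ \max(1,L/\kappa),&r>\rho,\end{cases}\qquad \phi(X)=-\kappa\int_0^{|X|}q .$$

We claim that

$$\mathsf T\phi\ge\phi-\Big(1+\frac{3\delta}2\Big)\frac\tau s . \tag{14}$$

Fix $x$ and let $r=|x|$. Write the points of the window as $X=x+y$ with $|y|<h$. For every unit vector $e$, the vector

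$$Z(e,y)=e-\frac{e\cdot y}{h^2}\,y$$

has norm at most $1$, and it is orthogonal to $y$ when $|y|=h$. Note also that $2h\le\delta s$.

*Case* 1: $r\le s+h$. The window lies in $B(0,\rho)$, where $\phi$ is $C^{1,1}$ and $D^2\phi\ge-(\kappa/s)\mathrm{Id}$. Let $e_0=x/r$, with any choice of unit vector if $r=0$. On $D=\mathcal W$, take

$$z=q(r)\,Z(e_0,y)+\frac3{8sh^2}\,(h^2-|y|^2)\,y .$$

This field is tangent to $\partial\mathcal W$, and $|z|\le1-\delta^2+\delta^3+\frac38\delta^2\le1$. Moreover,

$$\tau\operatorname{div}z=-\kappa q(r)\,e_0\cdot y-\frac\kappa{2s}|y|^2+\frac{3\tau}{4s}\le\phi(X)-\phi(x)+\frac{3\tau}{4s}.$$

Lemma 3 gives $\mathsf T\phi(x)\ge\phi(x)-3\tau/(4s)$.

In the two remaining cases, $|X|\ge s$ on the window. Set $e=X/|X|$, $\sigma=r-|X|$ and $z_0=Z(e,y)$. We have $-e\cdot y=e\cdot x-|X|\le\sigma$, and

$$\operatorname{div}z_0=\frac1{|X|}-\frac{3\,e\cdot y}{h^2}-\frac{|y|^2-(e\cdot y)^2}{h^2|X|}.$$

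Consequently,

$$\tau\operatorname{div}z_0\le\frac\tau s+\kappa\sigma . \tag{15}$$

*Case* 2: $s+h<r\le(1+\delta)s+h$. The window still lies in $B(0,\rho)$, and $0\le q'\le\delta/s$ at the radii it meets. Therefore

$$\phi(X)-\phi(x)\ge\kappa q(r)\sigma-\frac{\kappa\delta h^2}{2s}=\kappa q(r)\sigma-\frac{3\delta\tau}{2s}.$$

By (15), Lemma 3 with $D=\mathcal W$ and $z=q(r)z_0$ gives (14) at $x$.

*Case* 3: $r>(1+\delta)s+h$. Take $D=\mathcal W\cap B(0,r)$. On $D$, we have $\sigma\ge0$ and $\phi(X)-\phi(x)\ge\kappa\sigma$. Let $z=z_0$ where $e\cdot y<0$, and $z=e$ elsewhere. This field is Lipschitz, has norm at most $1$, and satisfies the bound (15) on $D$. On $\partial\mathcal W$, we have $z\cdot y=(e\cdot y)_+\ge0$. On the circle $|X|=r$, we have $e\cdot y\ge0$, so $z=e=\nu_D$. Since $x\in\overline D$, Lemma 3 gives $\mathsf T\phi(x)\ge\phi(x)-\tau/s$.

This proves (14). Now $v\ge m+\phi$ on the whole plane, and $\phi\ge-\kappa\rho$ on the disc. We conclude by iterating (14), because

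$$\frac{1+3\delta/2}s\le\frac{1+5\delta}\rho\qquad\text{and}\qquad \delta\le\sqrt{2h/\rho}. \qquad ∎$$

### 5.3. Proof of Theorem 3.

The lower bound follows from Proposition 3, applied to the centered disc of radius $\rho$ with $m=f(\rho)$, since $\kappa\to0$ with $\lambda$.

All iterates $v_k=\mathsf T^kv$ are $L$-Lipschitz, where $L$ is the Lipschitz constant of $f$, and $w(t,r)\le w(t,0)$. It is thus enough to prove the upper bound at a point of radius $r_0>0$. Let $m=w(t,r_0)$ and $\eta>0$, and choose an integer $\ell\ge1$ with $\ell\eta\ge Lr_0$. For $0\le t'\le t$, put

$$\Theta(t',X)=m+\eta+\eta\Big(\frac{r_0}{|X|}\Big)^{\ell}+\frac{t-t'}{|X|}+\eta t',$$

with $\Theta(t',0)=+\infty$. We shall prove by induction that, for small $\lambda$,

$$v_k\le\Theta(k\tau,\cdot)\qquad(0\le k\le n). \tag{16}$$

For $k=0$, this follows from $f(r)\le m+t/r+L(r_0-r)_+$ and Bernoulli's inequality.

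The inequality also holds for all $k\le n$ outside a fixed annulus. Near the origin, say for $|X|\le r_1$, we have $v_k\le f(0)\le\Theta$. Next choose $\rho\ge\max(r_0,8h,10t/\eta)$. If $|X|\ge2\rho$, then $v\le m+t/\rho$ on $\overline B(X,\rho)$. Proposition 3, applied to $-v$, gives

$$v_k(X)\le m+\frac{5t}\rho+\kappa\rho\le m+\eta$$

for small $\lambda$.

Assume now (16) for some $k<n$, and let $r_1\le|x|\le2\rho$. Set $\varphi(X)=\Theta(k\tau,X)+|X-x|^4$. The function $\Theta$ is radial with negative radial derivative. By compactness, there is a radius $0<b<\min(h,r_1/2)$, independent of $k$, $x$ and $\lambda$, such that $z=\nabla\varphi/|\nabla\varphi|$ is smooth on $\overline B(x,b)$ and

$$\operatorname{div}z\le\eta-\frac1{|x|}.$$

The function $\bar u=\varphi+\tau(\eta-1/|x|)$ therefore satisfies $\tau\operatorname{div}z\le\bar u-v_k$ in this ball.

Let $u$ minimize $E$ on $B(x,h)$ for the datum $v_k$. From $E(u)\le E(v_k)$, we get $\int(u-v_k)^2\le\lambda L\pi h^2$. Since $u-v_k$ is $2L$-Lipschitz, $\sup|u-v_k|\to0$ as $\lambda\to0$, uniformly in $k$ and $x$. Thanks to the term $|X-x|^4$, we thus have $u<\bar u$ on $\partial B(x,b)$ for small $\lambda$.

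Let $\chi=(u-\bar u)_+\mathbb 1_{B(x,b)}$. Replacing $u$ by $u-\chi$ changes the total variation by at most

$$-\int z\cdot\nabla\chi=\int\chi\operatorname{div}z\le\frac1\tau\int\chi\,(\bar u-v_k).$$

It changes the fidelity term by $-2\int\chi(\bar u-v_k)-\int\chi^2$. Minimality forces $\chi=0$, whence

$$v_{k+1}(x)=u(x)\le\bar u(x)=\Theta((k+1)\tau,x).$$

This proves (16). At radius $r_0$, it gives $v_n\le m+2\eta+\tau/r_0+\eta t$. Letting $\lambda\to0$ and then $\eta\to0$ ends the proof. ∎

## 6. Conclusion.

The first-order expansion of the local TV-filter does not determine the evolution produced by its iterates. On a large flat zone, the filter builds slopes that vanish with $\lambda$, and these slopes set the speed of the zone. For the $\ell^1$-scheme with square windows, this leads to a Huber flow and, for small $\lambda$, to the anisotropic TV flow run at speed $m_2/(m_0m_1)$. The factor is $1/3$ for every unweighted window, and geometric weights in Definition 1 bring it arbitrarily close to $1$. For the isotropic filter, no such change of time exists, even on radial images.

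Three questions are not settled here. For a fixed window, we have located the iterates up to an error that vanishes with $h$, but we have not proved that they converge as $\lambda\to0$. The two-dimensional filter of [16] with weights on the fidelity term alone is not covered. Finally, the isotropic limit remains to be identified for nonradial images.
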